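# Exact Safety Nets for Dubins Robots on Compact Semialgebraic Waypoint Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety net is exact if it intervenes only when the mission would otherwise become impossible. We show that exact nets can be synthesized for a point robot that drives forward in the plane under a single curvature bound. The plan may be any fixed finite graph, cycles included, of compact semialgebraic corridors and waypoint regions with algebraic coefficients. We: *i)* prove that the unbounded-time reachability relation of every such plan is semialgebraic and computable, *ii)* compute formulas for the states from which the robot can reach a semialgebraic goal, visit it infinitely often, or stay safe forever, and *iii)* derive maximally permissive monitors. In particular, bounded-curvature motion planning is decidable in every compact planar semialgebraic workspace, which takes the theorem of Fortune and Wilfong from polygonal to curved boundaries. The model has perfect sensing and actuation and no speed limits. We give no complexity bound.

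## I. Introduction

Bohrer et al. [1] supervise an untrusted waypoint-following controller with a formula of real arithmetic. They derive the formula from a proof in differential dynamic logic (dL), using ModelPlex [2] and VeriPhy [3]. They prove safety, and also liveness in the sense that the current waypoint remains reachable. Their invariants are found by hand, are conservative, and concern one waypoint at a time.

Can the *best possible* monitor for a whole plan be written in real arithmetic, and can a machine find it? For a robot with limited steering this is a global question. A small heading error at one waypoint may make a much later turn impossible, and in a cyclic plan the failure may be many laps away. The exact condition is therefore a fixed point of an algebraic relation. Such fixed points are usually not semialgebraic: even the orbit of $1$ under $x\mapsto x/2$ is not.

We show that the answer is nevertheless yes for the steering part of the problem. For a planar Dubins robot and a plan of compact semialgebraic regions:

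- The full reachability relation has a computable quantifier-free definition (Theorem 1).
- So do the exact conditions for safety, liveness, and repeated missions (Theorem 2).
- After a bounded distance, the robot forgets all but boundedly many real parameters of its set of initial states, however complicated that set is (Theorem 3).

No clearance or general position is assumed. Waypoints may be points, corridors may pinch to zero width, and walls may bend more sharply than the robot can.

The proof follows the intervals of reachable headings at which the robot touches a boundary. Its main step shows that an interval which is short and unrelated to any followable wall must be *thick* relative to its distance from a degenerate configuration. Thickness compounds along a path until successive intervals overlap. This rules out orbits like that of $x\mapsto x/2$.

## II. Related Work

### A. Bounded-Curvature Planning

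Dubins [4] described shortest paths in the free plane. Fortune and Wilfong [5] proved that reachability between two configurations among polygons is decidable. Backer and Kirkpatrick [6] gave an output-sensitive algorithm that also returns a path. The algorithms for curved obstacles that we know require *moderate* obstacles, which are convex and have boundaries the robot can follow [7], [8]. Ahn et al. [9] describe the reachable positions in a convex polygon.

We take two ideas from [5] and from Jacobs and Canny [10]: deforming a path until it touches a boundary, and recording reachability by intervals of contact configurations. Our contribution is a bound on the number of intervals that holds for arbitrary semialgebraic boundaries and is uniform over all initial sets.

### B. Synthesis of Monitors

Kabra et al. [11], [12] characterize optimal control envelopes in differential game logic and compute arithmetic approximations by refinement. As noted in [11], an optimal arithmetic envelope need not exist in general. Hamilton–Jacobi filters [13] handle richer dynamics numerically. An exact safe set for a Dubins car is known for one moving halfplane [14].

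### C. Decidable Hybrid Systems

O-minimal hybrid systems [15] obtain decidability from resets that erase the continuous state. Our robot keeps its pose at every waypoint. Asarin, Schneider, and Yovine [16] decide reachability for planar polygonal differential inclusions by iterating interval-valued successor maps around cycles. Sect. V-D follows this idea, although our state space has dimension three and our maps are nonlinear.

To our knowledge, neither decidability for general curved obstacles nor definability of the full reachability relation was known.

## III. Background: Real Arithmetic

A set is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities. To *compute* it is to produce such a formula with real algebraic coefficients. We use three standard facts [17].

- Quantifiers over the reals can be eliminated effectively, so first-order sentences are decidable.
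- Cylindrical decompositions are computable. In a semialgebraic family of subsets of $\mathbb R$, the number of connected components has a computable bound.
- A semialgebraic function on $(0,h_0)$ is smooth and monotone near $0$. There it is either zero or asymptotic to some $ch^\alpha$ with $c\ne0$. If $\alpha\neq0$, its derivative is asymptotic to $c\alpha h^{\alpha-1}$.

For a relation $H$, we write $H(X)$ for the image of $X$ and $H^j$ for the $j$-fold composition.

## IV. Ground Robot Model

A *pose* is a position $p\in\mathbb R^2$ with a heading $\theta$. Let $T(\theta)=(\cos\theta,\sin\theta)$ and $N(\theta)=T(\theta+\pi/2)$. Formulas represent the heading by $T(\theta)$. A *path* is a Lipschitz curve of poses with
$$p'=T(\theta),\qquad |\theta'|\le1\quad\text{almost everywhere.}$$
Time is arc length, so the physical speed along a path plays no role.

**Definition 1 (Plans and runs).** A *plan* has finitely many *legs* $m$, a *corridor* $F_m\subset\mathbb R^2$ for each leg, and a possibly empty *waypoint* $W_{mm'}\subset\mathbb R^2$ for each ordered pair of legs. All these sets are compact and semialgebraic, with algebraic coefficients. A *state* is a leg $m$ with a pose whose position lies in $F_m$. The set of states is $Q$.

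A *run* is a path on $[0,\ell]$ with a leg sequence $m_0,\dots,m_j$ and times $0=\tau_0\le\dots\le\tau_{j+1}=\ell$ such that
$$p([\tau_i,\tau_{i+1}])\subset F_{m_i}\ \ (0\le i\le j),\qquad p(\tau_i)\in W_{m_{i-1}m_i}\ \ (1\le i\le j).$$
The relation $\mathsf{Reach}\subset Q\times Q$ consists of the initial and final states of runs.

The bloated lines, annular sections, and goal disks of [1], taken closed, give plans of this kind. A plan with one leg is the classical obstacle problem.

For $\mathsf{Goal}\subset Q$, let $\mathsf{Live}(\mathsf{Goal})$ be the set of states from which some run ends in $\mathsf{Goal}$. Let $\mathsf{Rec}(\mathsf{Goal})$ be the set of states that start an infinite concatenation of runs, each of length at least $1$ and each ending in $\mathsf{Goal}$. Then $\mathsf{Safe}=\mathsf{Rec}(Q)$ is the set from which the robot can drive forever.

## V. Exact Safety and Liveness Guarantees

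**Theorem 1 (Reachability).** *For every plan, $\mathsf{Reach}$ is semialgebraic and can be computed from the plan.*

**Theorem 2 (Safety and liveness).** *For every plan and every semialgebraic $\mathsf{Goal}\subset Q$ with algebraic coefficients, the sets $\mathsf{Safe}$, $\mathsf{Live}(\mathsf{Goal})$, and $\mathsf{Rec}(\mathsf{Goal})$ are semialgebraic and can be computed.*

Both follow from a statement about arbitrary invariant sets. Call $R\subset Q$ *invariant* if $\mathsf{Reach}(R)\subset R$. Let $R_{\ge\ell}$ be the set of endpoints of runs that start in $R$ and have length at least $\ell$. This set is again invariant.

**Theorem 3 (Forgetting).** *From a plan one can compute a length $L_*$ and a semialgebraic family $(X_\xi)_{\xi\in\mathbb R^j}$ of subsets of $Q$ with the following property. For every invariant set $R$, semialgebraic or not, some $\xi$ satisfies*
$$R_{\ge L_*}\subset X_\xi\subset R .$$

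### A. Short Paths and Contacts

*Graph paths.* A path with headings in $(-\pi/2,\pi/2)$ is a graph over the $x$-axis. With $u=\sin\theta$, its equations become
$$dy/dx=\tan\arcsin u,\qquad |du/dx|\le1 .$$
Take poses $(x_0,y_0,u_0)$ and $(x_1,y_1,u_1)$ with $|u_0|+x_1-x_0\le\frac12$, and put
$$u^-(x)=\max\{u_0-(x-x_0),\ u_1-(x_1-x)\},$$
$$u^+(x)=\min\{u_0+(x-x_0),\ u_1+(x_1-x)\},$$
$$y^\pm=y_0+\int_{x_0}^{x_1}\tan\arcsin u^\pm\,dx .$$
A graph path joins the poses if and only if
$$|u_1-u_0|\le x_1-x_0\quad\text{and}\quad y^-\le y_1\le y^+. \tag{1}$$
Necessity follows from $u^-\le u\le u^+$. For sufficiency, take $u=\max\{u^-,\min\{v,u^+\}\}$ and choose the constant $v$ by the intermediate value theorem.

We call the result the *canonical path*. It consists of a unit arc, a segment, and a unit arc, any of which may be empty. It is unique by monotonicity in $v$, and hence continuous in the two poses by compactness. Any graph path between the poses deforms into it: replace ever longer initial portions by canonical paths. Condition (1) is semialgebraic because $u^\pm$ have slopes $\pm1$.

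*The skeleton.* Let $\Sigma$ be the union of the boundaries of all corridors and waypoints. Partition it into finitely many vertices and smooth open semialgebraic arcs ending at vertices, so that:

- each arc is contained in or disjoint from each corridor and waypoint;
- the tangent direction varies by less than $\pi/8$ on each arc;
- each arc is *gentle*, with absolute curvature at most $1$ throughout, or *sharp*, with absolute curvature greater than $1$ throughout.

The vertices, arcs, and components of $\mathbb R^2\setminus\Sigma$ are the *strata*. A *contact* is a pose at a vertex or tangent to an arc. Contacts form a closed set. A heading at a vertex is *special* if it is a multiple of $\pi/4$ or is tangent, in either direction, to an incident arc.

A *rail* is the set of states in one leg $m$ that are tangent, in one direction, to the closure of a gentle arc contained in $F_m$. A single state at a vertex with special heading also counts as a rail. Let $G$ be the union of the finitely many rails. The robot can drive along each of them.

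Poses tangent to a sharp arc, and poses at a vertex with nonspecial heading, are *sharp*. Let $S$ be the set of states with sharp poses. Every contact state lies in $G\cup S$.

The set $S$ is a finite union of *cells*. A cell consists of a leg together with a directed sharp arc, or with an open interval between consecutive special headings at a vertex. Every cell can be parametrized by heading, and then
$$dp/d\theta=\rho(\theta)\,T(\theta),\qquad|\rho|<1, \tag{2}$$
with $\rho=0$ at a vertex. On each cell we use the semialgebraic coordinate $\tan(\theta-\theta_c)$, where $T(\theta_c)$ is an algebraic direction in the cell. After translating these coordinates, we regard $S$ as a finite union of bounded open intervals of $\mathbb R$ with disjoint closures.

**Lemma 1 (Separation).**
*(a) Every sharp pose has a neighborhood in its cell and an $r>0$ such that a path through that neighborhood at time $0$ avoids $\Sigma$ for $0<|\tau|\le r$.*
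*(b) One can compute $\delta\in(0,\frac14]$ such that any two times at which a path has sharp poses differ by more than $\delta$.*

*Proof.* Let a graph path be tangent to an arc $e$ of curvature less than $-1$. Along $e$ we have $du_e/dx<-1$, so $u-u_e$ is strictly increasing and vanishes at the tangency. Hence the path lies strictly above $\bar e$ elsewhere on their common $x$-range. For curvature greater than $1$ it lies strictly below. This comparison proves (a) for arcs. At a vertex, the path stays in a thin double cone that locally misses the incident arcs.

If no $\delta$ works, there are paths with two sharp poses whose time difference tends to $0$. Along a subsequence, the poses lie on fixed strata $e,e'$ and converge to one pose, say at the origin with heading $0$. Extend the paths to graphs over a fixed interval around $0$.

The case $e=e'$ is excluded by comparison or, for a vertex, because $x$ increases. So the origin is a vertex. Tangency to an incident sharp arc makes the path pass strictly above or below the origin, according to the sign of the curvature. Thus $e,e'$ are both arcs, and the path lies on the same side of both, say above. If they lie on the same side of $x=0$, one is strictly above the other, and the path cannot touch the lower one. Otherwise they join into a $C^1$ curve to which the comparison applies, and again there is only one tangency.

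By (1), the absence of a graph path of $x$-extent in $(0,\delta]$ between sharp poses, in the frame of the first pose, is a first-order statement. So $\delta$ can be found by search. ∎

**Lemma 2 (Stability).** *Fix a leg sequence and a continuous family of paths. The members that carry a run with this leg sequence form a closed set.*

*Suppose one such member has no interior contact. Suppose also that, near this member, each end is either a fixed noncontact pose or a sharp pose varying in one cell. Then all nearby members carry such a run and have no interior contact.*

*Proof.* For closedness, pass to convergent switching times and use that corridors and waypoints are closed. For the second claim, Lemma 1(a) controls the paths near a sharp end. Elsewhere the given path meets $\Sigma$ finitely often, transversally and away from vertices. Nearby members therefore visit the same finite sequence of strata. That sequence determines which leg sequences a path can carry. ∎

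### B. Proving Definability for Bounded Runs

A *step* is a run along a segment, along a unit arc of length at most $1$, or along part of a rail. Length zero is allowed. The strata cut such a path into boundedly many connected pieces, and within a piece no leg need be used twice. So the step relation is semialgebraic and computable, and steps have computably bounded length.

**Lemma 3.** *For each integer $\ell$ one can compute $j$ such that the endpoints of every run of length at most $\ell$ are joined by $j$ steps.*

*Proof.* It suffices to treat runs of length at most $\delta/2$. In the frame of its initial pose, such a run is a graph path, and all graph paths between its endpoints have length less than $\delta$.

Let $\mathcal P$ be the compact set of graph runs from $q$ to $q'$ with a given leg sequence. Call each rail a *piece*, and call $S$ one more piece. We induct on the number of pieces that some run in $\mathcal P$ visits at an interior abscissa.

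Suppose there are none. Take a run in $\mathcal P$, and deform its portion over an interior interval $[a,b]$ into the canonical path. By Lemma 2, membership in $\mathcal P$ is both open and closed along the deformation. Now let $a,b$ tend to the ends. By closedness, the canonical path from $q$ to $q'$ is a run, so three steps suffice.

If some run visits $S$ at an interior abscissa, split the problem and its leg sequence there. A run of either subproblem extends to a run in $\mathcal P$. It therefore visits no new piece in its interior, and by Lemma 1(b) it does not visit $S$ there.

If some run visits a rail at an interior abscissa, let $q_-$ and $q_+$ be the visits to that rail of least and greatest abscissa over all of $\mathcal P$. Since $x$ increases along the rail, one step leads from $q_-$ to $q_+$. The subproblems from $q$ to $q_-$ and from $q_+$ to $q'$ gain no piece, and by extremality they lose this rail.

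Thus $4\cdot2^i-1$ steps suffice when there are $i$ pieces. ∎

We write $H_\ell$ for the resulting $j$-step relation. It is reflexive, contains the endpoint pairs of all runs of length at most $\ell$, and is contained in $\mathsf{Reach}$.

**Lemma 4.** *One can compute integers $K,L$ and a semialgebraic relation $\Lambda$ such that: i) the endpoints of every run of length $K$ form a pair in $\Lambda$, and ii) every pair in $\Lambda$ is joined by a run of length at most $L$ that has a contact at least one time unit before its end.*

*Proof.* Let the integer $D$ bound the diameter of the union of the corridors, and put $\ell_0=(D+1)^2$. Every run of length $\ell_0$ has two opposite headings. Otherwise, choose coordinates centered at its start in which $0\le\theta\le\pi$. Then
$$\big(x\cos\theta+(D+1)y\big)'\ge\cos^2\theta+\sin\theta\ge1,$$
although this function starts at $0$ and never exceeds $D^2+2D$.

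Let $K=2\ell_0+2$. Let $\Lambda$ be the $K$th power of the set of pairs in $H_1$ whose positions are at least $\frac12$ apart. A path of length $1$ advances at least $\sin1>\frac12$ in its initial direction, which gives *i)*.

A pair in $\Lambda$ is joined by a run of computably bounded length at least $\ell_0+1$. Suppose its first $\ell_0$ units contain no contact. Insert segments of equal length $\lambda$ at two opposite headings in this portion, translating the part between them. The endpoints do not move, and for $\lambda>D$ the path is not a run. By Lemma 2, some $\lambda\le D$ gives a run with a contact in the modified portion. ∎

From now on, $H=H_{L+5}$.

### C. Proving Thickness

Decompose $H\cap(S\times S)$ cylindrically. After removing finitely many points, $S$ splits into open intervals $U$ with the following property. For $s\in U$, the components of $H(s)\cap S$ have endpoints $f^-(s)\le f^+(s)$, given by finitely many pairs of continuous semialgebraic functions. For each pair, either $f^-=f^+$ or $f^-<f^+$ throughout $U$. We call these components *fibers*.

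**Definition 2 (Funnels).** A *funnel* is such a pair $f^-<f^+$ together with an end $s_0$ of $U$ at which both functions tend to one limit $t_0$, where $t_0\notin[f^-(s),f^+(s)]$ for $s$ near $s_0$. Its *source* is $s_0$ with the side on which $U$ lies. Its *target* is $t_0$ with the side on which these fibers lie.

For small $h=|s-s_0|$, the ends of the fiber have distances
$$\varphi(h)\sim ch^\alpha,\qquad\psi(h)\sim c'h^\beta$$
from $t_0$, where $\varphi<\psi$ and $\alpha\ge\beta>0$. The funnel is *wide* if $\alpha>\beta$, and *linear* if $\alpha=\beta=1$ and $c<c'$. It is *thick* if it is wide or linear.

There are finitely many funnels, and their data are computable. For intuition, take two point waypoints on a short unit arc. A heading error $h$ at the first, on the side that can still be corrected, permits errors from order $h^2$ to order $\sqrt h$ at the second. This is the behavior of a wide funnel. Linear funnels arise from half turns.

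**Lemma 5 (Thickness).** *Let $(q_n,t_n)\in\Lambda$ with $t_n\in S$ and $t_n\to t_0\in\mathbb R$. Let $I_n$ be the component of $t_n$ in $H^2(q_n)\cap S$. Suppose that*
$$|I_n|\to0,\qquad t_0\notin\overline{I_n},\qquad I_n\cap H\big(H(q_n)\cap G\big)=\emptyset .$$
*Then, along a subsequence, there are a thick funnel and points of $H(q_n)\cap S$ that converge to its source and whose fibers in that funnel lie in $I_n$.*

*Proof.* We pass to subsequences freely and take $n$ large. All $\overline{I_n}$ lie in one cell, on one side of $t_0$. Rotate coordinates so that the pose at $t_0$, or its limit if $t_0$ is an end of the cell, has heading $0$.

Fix $d\in(0,\delta/8]$ smaller than the angular extent of the cell on that side. For $|\theta|\le d$, define a pose $c(\theta)$ as follows. On the side of $I_n$, it is the pose of the cell with heading $\theta$. On the other side, it is obtained by rotating $c(0)$ on the spot. Then (2) holds for $\theta\ne0$.

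**Step 0: Hops.** No run of length at most $L+5$ from $q_n$ to $I_n$ visits $G$. So all its contacts are sharp and more than $\delta$ apart. If it has a contact before its end, call the portion after the last such contact a *hop*. Lemma 4 provides a hop $\gamma_n$, starting at some $s_n\in H(q_n)\cap S$.

Every path constructed below differs from the run of Lemma 4 only in a tail of length less than $5$. So the bound $L+5$ is never exceeded. We use two observations.

> **(D)** Deform a hop from $s$ continuously, with fixed initial pose and with final pose on $c$. Either all members are hops, or a first member is not. That member is still a run into $I_n$, and it has a sharp interior contact more than $\delta$ from both ends. Up to that member, all endpoints lie in one component of $H(s)\cap S$, which is contained in $I_n$.

Indeed, as long as the members are runs, their endpoints form a connected subset of $H(s)\subset H^2(q_n)$. They therefore stay in $I_n$, whose closure lies in the cell. By Lemma 2, being a hop is an open condition and being a run is a closed one.

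> **(F)** Let $s'_n\in H(q_n)\cap S$, and let $Y_n\subset I_n$ be a component of $H(s'_n)\cap S$ with more than one point. Along a subsequence, the $Y_n$ are fibers of one funnel with target $t_0$, and $s'_n$ tends to its source.

The $Y_n$ shrink to $t_0$, which is in none of their closures. So $s'_n$ takes each value only finitely often. We may thus assume that the $Y_n$ belong to one pair $f^-<f^+$ and that $s'_n\to s_0$. Both functions tend to $t_0$, so $s_0$ is an end of $U$. This proves (F).

The *spread* of $Y_n$ is $\sup_{Y_n}|\theta|\,/\inf_{Y_n}|\theta|$. If the spreads in (F) are unbounded, we obtain a wide funnel and are done.

**Step 1: The end of a hop can be changed freely.** Let $o$ be a pose on a hop, at most $d$ before its end. Let $\Theta(o)$ be the set of $\theta\in[-d,d]$ for which a graph path joins $o$ to $c(\theta)$, ignoring the plan. These paths have $x$-extent at most $3d$ and length less than $\delta$, and (1) applies.

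Write $c(\theta)=(x_1,y_1,u_1)$. By (2), both $u_1+x_1$ and $u_1-x_1$ increase with $\theta$. So the first condition in (1) defines an interval, on which $u^\pm$ are pointwise nondecreasing in $\theta$. When we differentiate $y^\pm-y_1$, the boundary term cancels because $dy_1=\tan\theta\,dx_1$. Hence both $y^\pm-y_1$ are nondecreasing, and $\Theta(o)$ is a closed interval.

All these graph paths can therefore be deformed into one another through canonical paths. A new contact would lie within $\delta$ of the end. By (D), *each of them completes a hop*, and all endpoints lie in the same component of $H(s)\cap S$.

**Step 2: The hop may be assumed to end with a long left arc.** Let $o_n$ be the pose $d$ before the end of $\gamma_n$, and let $o_n\to o$.

Suppose the first inequality of (1) is strict for $o$ and $c(0)$. Then $y^+-y^-$ is bounded below near this pair. So at the endpoint of $\gamma_n$, one of $y^+-y_1$ and $y_1-y^-$ is bounded below. By monotonicity and uniform continuity, $\Theta(o_n)$ contains an interval of fixed length. This contradicts $|I_n|\to0$.

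So equality holds, and $o$ is joined to $c(0)$ by a single unit arc. By symmetry, assume that it turns left.

Let $\theta_n=\max\Theta(o_n)$, which tends to $0$. At this maximum, either $u_1-u_0=x_1-x_0$ or $y_1=y^-$. In both cases $u^-$ describes a path from $o_n$ to $c(\theta_n)$. It is a right arc of length $o(1)$ followed by a left arc. By Step 1, we may assume that $\gamma_n$ ends at $c(\theta_n)$ with a left arc of length at least $3d/4$.

Let $Y_n$ be the component of its endpoint in $H(s_n)\cap S$. By Step 0, we may assume that the spreads of the $Y_n$ are bounded.

**Step 3: Bounded spread confines the turning center.** The *center* of a pose is $z=p+N(\theta)$. It moves by
$$z'=(1-\theta')\,T(\theta)\ \text{ along a path},\qquad \frac{dz}{d\theta}=-(1-\rho)\,T(\theta)\ \text{ along a cell}. \tag{3}$$
Let $\Gamma(\theta)$ be the center of $c(\theta)$, and put the origin at $\Gamma(0)$. By (3), $\Gamma$ is the graph of a strictly concave $C^1$ function $g$ with $g(0)=g'(0)=0$. Its slope at $\Gamma(\theta)$ is $\tan\theta$.

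Put $r_n=|\Gamma(\theta_n)|>0$ and $\omega_n=\sqrt{r_n}$. Let $\sigma$ be the sign of $x$ on $\Gamma(I_n)$. By *flat boxes* we mean sets
$$B_n=\{(x,y): r_n/C\le\sigma x\le Cr_n,\ |y|\le\epsilon_nr_n\},$$
where $C$ is constant and $\epsilon_n\to0$. The sets $\Gamma(Y_n)$ lie in flat boxes, because the spreads are bounded and $|\Gamma(\theta)|$ is asymptotic to a multiple of a power of $|\theta|$.

> **(C)** If a sequence of sharp poses has centers in flat boxes, then the sines of their headings tend to $0$.

To see this, let the poses converge within the closure of one cell to a pose with heading $\vartheta$. That pose has center $0$. By (3), the directions of the nonzero centers tend to $\pm T(\vartheta)$. In flat boxes these directions tend to $\pm T(0)$, which proves (C).

Let $z$ lie on or above $\Gamma$, with $|z|\le3\omega_n$. To *land from $z$* means to start at the pose with center $z$ and heading $-d/2$, drive straight until the center first meets $\Gamma$, say at $\Gamma(\theta)$, and turn left to $c(\theta)$. This maneuver is continuous in $z$ and has length $d/2+o(1)$.

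> **(B)** There are flat boxes $B_n$ containing every such $z$ for which some hop from $s_n$ to $Y_n$ ends by landing from $z$.

Let $w_1=z+\lambda T(-d/2)$ be the point where the center meets $\Gamma$. By strict concavity, there is also a forward tangent from $z$ to $\Gamma$. It touches at some $w_2=\Gamma(\vartheta)$ with $\vartheta=o(1)$. Turning left to heading $\vartheta$ and then driving straight reaches $c(\vartheta)$. By Step 1, both $w_1$ and $w_2$ lie in $\Gamma(Y_n)$. Hence
$$\lambda\sin(\vartheta+d/2)=(w_2-w_1)\cdot N(\vartheta)=o(r_n),$$
uniformly in $z$. So $z$ is within $o(r_n)$ of $\Gamma(Y_n)$, which proves (B).

**Step 4: Sweeping back finds a contact half a turn earlier.** Let $\ell_n$ be the length of $\gamma_n$, and let $z(\tau)$ be its center. Lift its heading continuously so that it ends at $\theta_n$. Let $\tau_n\ge0$ be the least time such that, on $[\tau_n,\ell_n]$, the center travels at most $\omega_n$ and the heading is at least $\theta_n-\pi$. By (3), on this interval
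$$0\le\theta(\tau)-\theta_n+(\ell_n-\tau)\le\omega_n .$$
Thus $\ell_n-\tau_n\le\pi+\omega_n$, and on $[\tau_n,\ell_n-3d/4]$ the heading lies in $[\theta_n-\pi,-d/2]$. There $z'\cdot N(\theta_n)\le0$. So $z(\tau)$ lies on or above the tangent to $\Gamma$ at $\Gamma(\theta_n)$, and hence on or above $\Gamma$.

Deform $\gamma_n$ in two stages.

1. As $\tau$ decreases from $\ell_n-3d/4$ to $\tau_n$: follow $\gamma_n$ until time $\tau$, turn left to heading $-d/2$, and land.
2. If $\theta(\tau_n)=\theta_n-\pi$, continue as $\lambda$ increases from $0$ to $\omega_n$: follow $\gamma_n$ until time $\tau_n$, drive straight for $\lambda$, turn left to heading $-d/2$, and land.

In the second stage the center moves parallel to the tangent just mentioned. So every landing is defined.

Suppose all members are hops. By (B), all the centers from which they land lie in $B_n$, whose diameter is $O(r_n)=o(\omega_n)$. So the second stage does not occur. Moreover, on a time interval of length at most $1$, the center travels at most $1/\cos1$ times its displacement. On $[\tau_n,\ell_n]$ it therefore travels only $O(r_n)<\omega_n$. Neither condition defining $\tau_n$ is tight, so $\tau_n=0$. In this case take the last member, and put $s'_n=s_n$.

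Otherwise take the first member that is not a hop, and let $s'_n$ be its last interior contact. This contact is not on the retained part of $\gamma_n$. By (D), it is not in the landing either. So it lies on the inserted segment or on the following left arc. The centers on both lie in $B_n$, because $B_n$ is closed.

In both cases we have a hop from $s'_n\in H(q_n)\cap S$ consisting of a possibly empty segment, a left arc, and a landing. Its centers before the landing lie in $B_n$, on or above $\Gamma$. Its initial heading $\vartheta_n$ lies in $[\theta_n-\pi,-d/2]$. By (C), $\vartheta_n\to-\pi$.

**Step 5: Half turns are thick.** Consider any deformation of this hop that uses only left arcs and segments of total length $o(1)$, turns through $\pi+o(1)$, and keeps all centers in some flat boxes. Such a deformation consists entirely of hops. Indeed, a contact supplied by (D) would have heading in $[-\pi+\delta/2,-\delta/2]$, contrary to (C).

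First shrink the initial segment to zero. The landing segments have length $o(r_n)$, so this is such a deformation. The hop now consists of a left arc, one segment, and a left arc.

Let the $s'_n$ converge from one side within one cell. By (3), the centers of that cell on that side form the graph of a strictly convex function $g_0$ with $g_0(0)=g_0'(0)=0$. Write $(x,g_0(x))$ for the center of $s'_n$. The segment carries it to $(\mu x,g(\mu x))$, where $\mu=1+o(1)$.

Now vary $\mu$ in a fixed compact subinterval of $(0,\infty)$. The chord between the two centers points downward and stays in flat boxes. So we obtain hops for as long as its direction lies between the initial and final headings. Let $Y'_n$ be the component of $H(s'_n)\cap S$ containing their endpoints.

If $x<0$, the initial heading is below $-\pi$ and the final heading is positive. Every $\mu$ is then allowed, so the spreads of the $Y'_n$ are unbounded and we are done.

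If $x>0$, the condition on the direction is
$$g(\mu x)\le g_0(x)+(\mu-1)x\,g_0'(x)\qquad\text{for }\mu\le1,$$
$$g_0(x)\ge g(\mu x)+(1-\mu)x\,g'(\mu x)\qquad\text{for }\mu\ge1 .$$
Write $g_0(x)\sim Ax^a$ and $g(x)\sim-Bx^b$, with $A,B>0$ and $a,b>1$. The conditions become
$$-B\mu^bx^b(1+o(1))\le Ax^a\big(1-a(1-\mu)+o(1)\big), \tag{4}$$
$$Ax^a(1+o(1))\ge B\mu^{b-1}x^b\big((b-1)\mu-b+o(1)\big). \tag{5}$$
Both hold on a fixed interval around $\mu=1$. If $a>b$, then (4) eventually holds on any fixed interval $[\mu_0,1]$ with $\mu_0>0$. If $a<b$, then (5) eventually holds on any fixed interval $[1,\mu_1]$. In these cases the spreads are again unbounded.

It remains to treat $a=b$. Here
$$\tan(\vartheta_n+\pi)=g_0'(x)\sim aAx^{a-1},\qquad |g'(\mu x)|\sim aB\mu^{a-1}x^{a-1}.$$
Let $h_n$ be the distance from $s'_n$ to its limit. These estimates show that $Y'_n$ contains the points at distances from $c_1h_n$ to $c_2h_n$ from $t_0$, for constants $0<c_1<c_2$. The funnel given by (F) therefore satisfies
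$$\varphi(h_n)\le c_1h_n<c_2h_n\le\psi(h_n).$$
If it is not wide, this forces $\alpha=\beta=1$ and $c<c'$. ∎

### D. Proving Forgetting

We first make Lemma 5 uniform and effective.

**Lemma 6.** *For each rational $\eta>0$ one can compute $\varepsilon\in(0,\eta]$ and a finite set $Z\subset\mathbb R$ with the following property. Whenever $(q,t)\in\Lambda$ and $t\in S$, the component $I$ of $t$ in $H^2(q)\cap S$ satisfies at least one of:*

- *(a) $I$ meets $H(H(q)\cap G)$;*
- *(b) $|I|\ge\varepsilon$;*
- *(c) $I$ contains the fiber of a thick funnel over some $s\in H(q)$ within $\eta$ of its source;*
- *(d) $\bar I$ meets $Z$.*

*Proof.* Let $E_\varepsilon$ be the set of $t$ for which some $q$ with $(q,t)\in\Lambda$ violates all of (a)–(c). These sets form a semialgebraic family that increases with $\varepsilon$. So $Z=\bigcap_{\varepsilon>0}\overline{E_\varepsilon}$ is a computable, bounded semialgebraic set.

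Suppose $Z$ is infinite. Choose $v_n\in Z$ with $v_n\to t_0$ and $v_n\ne t_0$. Put $\varepsilon_n=|v_n-t_0|/3$, and choose $t_n\in E_{\varepsilon_n}$ within $\varepsilon_n$ of $v_n$. Then $t_0\notin\overline{I_n}$, and Lemma 5 yields (c), a contradiction. So $Z$ is finite.

If no $\varepsilon$ worked, counterexamples for $\varepsilon_n\to0$ would accumulate at some $t_0\in Z$. The failure of (d) gives $t_0\notin\overline{I_n}$, so Lemma 5 again yields a contradiction. For each rational $\varepsilon$ the claim is a first-order sentence, so a search finds one. ∎

Next we show that thick funnels cannot feed one another for long while the intervals stay short.

**Lemma 7.** *One can compute $n_0$ and a rational $\eta>0$ such that no invariant set $R$ admits components $C_0,\dots,C_{n_0}$ of $R\cap S$ and thick funnels $e_1,\dots,e_{n_0}$ with both of these properties:*

- *each $C_j$ is shorter than $\eta$, and its closure contains no source or target point of a funnel;*
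- *each $C_{j-1}$ contains a point within $\eta$ of the source of $e_j$ whose fiber in $e_j$ lies in $C_j$.*

*Proof.* Let $\nu$ be the number of targets. Let $\Omega>1$ bound all exponents $\alpha,\beta$ of thick funnels, all coefficients $c,c'$ of linear funnels, and their reciprocals. Let $\lambda>1$ be a lower bound for $\alpha/\beta$ over wide funnels and for $c'/c$ over linear ones. Choose $\kappa\ge1$ with $\lambda^\kappa>\Omega^\nu$, and put
$$n_0=\kappa(\kappa+\nu)+\nu .$$
Below we impose finitely many first-order conditions on $\eta$, each true for all small $\eta$. So $\eta$ is computable.

Suppose such a chain exists. For small $\eta$, the target of $e_j$ equals the source of $e_{j+1}$. This is because both points are close to $C_j$, and $C_j$ lies on one side of each. Measure each $C_j$ by distance from the corresponding point. Then $\overline{C_j}\subset(0,2\eta]$ for $j<n_0$. By invariance, connectedness, and continuity, the functions $\varphi_j,\psi_j$ of $e_j$ map $\overline{C_{j-1}}$ into $\overline{C_j}$. So for $h\in C_0$,
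$$J_j=\big(\varphi_j\circ\dots\circ\varphi_1(h),\ \psi_j\circ\dots\circ\psi_1(h)\big)\subset C_j .$$

Among the first $n_0-\nu$ funnels there are either $\kappa$ wide ones or $\kappa+\nu$ consecutive linear ones.

In the first case, choose $i<j$ among the last $\nu+1$ indices with equal targets. Let $A_i,B_i$ be the exponents in $h$ of the lower and upper ends of $J_i$. Then $A_i/B_i>\Omega^\nu$, and passing from $i$ to $j$ changes each exponent by a factor of at most $\Omega^\nu$. Hence $A_i>B_j$ and $A_j>B_i$.

In the second case, choose $i<j$ with equal targets among the last $\nu+1$ indices of the linear block. As $h\to0$, the ratio of the ends of $J_i$ has limit at least $\lambda^\kappa>\Omega^\nu$, possibly infinite. Passing from $i$ to $j$ changes each end asymptotically by a factor of at most $\Omega^\nu$.

In both cases $J_i$ and $J_j$ overlap when $\eta$ is small, so $C_i=C_j$. The maps
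$$\Phi=\varphi_j\circ\dots\circ\varphi_{i+1}\quad\text{and}\quad\Psi=\psi_j\circ\dots\circ\psi_{i+1}$$
then send $\overline{C_i}$ into itself. Each has a fixed point in $(0,2\eta]$. There are only finitely many such composites, and they are semialgebraic. So for small $\eta$, any of them with a fixed point in $(0,2\eta]$ is the identity there. This contradicts $\Phi<\Psi$. ∎

*Proof of Theorem 3.* Take $n_0,\eta$ from Lemma 7 and then $\varepsilon,Z$ from Lemma 6. Add all source and target points to $Z$. Let $R$ be invariant.

The set $R$ meets each rail in a final portion, which may be empty and need not contain its initial endpoint. So $R\cap G$ belongs to a fixed semialgebraic family. Call a component of $R\cap S$ *anchored* if it meets $H(R\cap G)$, has length at least $\varepsilon$, or has a point of $Z$ in its closure. The number of components of each kind has a computable bound independent of $R$. Let $N_0$ bound their total.

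Let $C$ be an unanchored component containing some $t\in R_{\ge(j+1)K}$. By Lemma 4, $(q,t)\in\Lambda$ for some $q\in R_{\ge jK}$. The interval $I$ of Lemma 6 lies in $C$, so (a), (b), and (d) fail. Hence $C$ contains the fiber of a thick funnel over a point of $R_{\ge jK}$ within $\eta$ of its source.

Start from any component meeting $R_{\ge n_0K}$, and follow these funnels backward. By Lemma 7, we reach an anchored component within $n_0$ moves.

In the forward direction, a component and a funnel determine at most one next component, because the union of the fibers over an interval is connected. If there are $f$ thick funnels, then at most $N_0(1+f)^{n_0}$ components meet $R_{\ge n_0K}$.

Let $P$ be the union of these components and $R\cap G$. It belongs to a computable semialgebraic family, and so does $H(P)$. By Lemma 4, every state of $R_{\ge(n_0+1)K}$ is reached within length $L$ from a contact state of $R_{\ge n_0K}$. That contact state lies in $P$. Therefore
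$$R_{\ge(n_0+1)K}\subset H(P)\subset R ,$$
and we take $L_*=(n_0+1)K$. ∎

### E. Proving Reachability, Safety, and Liveness

*Proof of Theorem 1.* Put $X(q,\xi)=H_{L_*}(q)\cup X_\xi$. Theorem 3, applied to $R=\mathsf{Reach}(q)$, shows that $\mathsf{Reach}(q)=X(q,\xi)$ for some $\xi$. Conversely, by Lemma 3, every set that contains $q$ and is closed under steps contains $\mathsf{Reach}(q)$. Hence
$$(q,q')\in\mathsf{Reach}\iff\forall\xi\,\big(X(q,\xi)\text{ is closed under steps}\ \to\ q'\in X(q,\xi)\big).$$
The right side is a computable first-order formula. Eliminating its quantifiers finishes the proof. ∎

*Proof of Theorem 2.* The set $\mathsf{Live}(\mathsf{Goal})$ is a projection of a set computed by Theorem 1.

Let $V=\mathsf{Rec}(\mathsf{Goal})$. Every state that reaches $V$ lies in $V$, and every state of $V$ starts arbitrarily long runs into $V$. Reverse time by reversing headings and exchanging $W_{mm'}$ with $W_{m'm}$. Then $V$ becomes an invariant set $R$ with $R=R_{\ge\ell}$ for all $\ell$. By Theorem 3 for the reversed plan, $V$ is a member of a computable semialgebraic family $(X'_\xi)$.

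Call $X\subset Q$ *recurrent* if every $q\in X$ has a successor in $X\cap\mathsf{Goal}$ under $\Lambda$ followed by $\mathsf{Reach}$. By Lemma 4, $V$ is recurrent and contains every recurrent set. So $V$ is the union of the recurrent members of $(X'_\xi)$. By Theorem 1, this is a first-order definition. Taking $\mathsf{Goal}=Q$ gives $\mathsf{Safe}$. ∎

## VI. Application: Exact Monitors

*a) Monitor conditions.* Let $\mathsf{Win}$ be one of the sets in Theorem 2. Suppose the untrusted controller proposes a leg change, or a segment or circular arc of curvature at most $1$ specified by its endpoint. The monitor accepts exactly when the proposal is a run that ends in $\mathsf{Win}$. This is a computable quantifier-free condition.

Every state along an accepted proposal lies in $\mathsf{Win}$, so interrupting it early is harmless. A rejected proposal, carried out in full, either violates the plan or ends where no controller can meet the objective. The monitor is therefore maximally permissive among those that keep the objective attainable. As with liveness in [1], it does not force the controller to make progress.

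From an algebraic state in $\mathsf{Win}$, a fallback run can be found by searching over the number of steps in Lemma 3. Executing it requires exact steering and switching times.

*b) Invariants.* For a semialgebraic initial set $X$ with algebraic coefficients, $\mathsf{Reach}(X)$ is the strongest invariant containing $X$, and Theorem 1 computes it. So every true safety claim about runs from $X$ is certified by a semialgebraic invariant that can be found automatically.

*c) Elimination of modalities.* Suppose all boundaries consist of segments and circular arcs, as they do for bloated Dubins plans. Then every step has constant curvature. By Lemma 3, $\mathsf{Reach}$ is exactly the transition relation on states of the hybrid program [18]
$$\pi\equiv\ ?Q;\ (\mathsf{switch}\cup\mathsf{drive})^*,$$
$$\mathsf{drive}\equiv\ k:=*;\ ?(k^2\le1);\ \{x'=d_x,\ y'=d_y,\ d_x'=-kd_y,\ d_y'=kd_x\ \&\ Q\},$$
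where $\mathsf{switch}$ changes the leg as in Definition 1. Consider any dL formula built from real arithmetic, connectives, quantifiers, $[\pi]$, and $\langle\pi\rangle$, in which $k$ occurs only inside $\pi$. Replacing each modality by a quantifier over $\mathsf{Reach}$ gives a computable quantifier-free equivalent. This includes nested properties such as $[\pi]\langle\pi\rangle\mathsf{Goal}$.

*d) Speed limits.* Theorems 1 and 2 do not extend to the acceleration bounds and speed limits of [1]. Let the corridor be the upper unit semicircle, traversed toward a goal at $(1,0)$ with speed limit $v_h$, and let the maximal braking be $B>0$. From abscissa $x$ and speed $v$, the limit can be met exactly when
$$v^2\le v_h^2+2B\arccos x .$$
This set is not semialgebraic. So an arithmetic monitor for speed limits cannot always be exact.

## VII. Conclusions and Lessons

For a planar robot with one curvature bound and a compact semialgebraic plan, reachability and the exact conditions for safety and liveness are computable formulas of real arithmetic. The steering part of waypoint following therefore needs neither hand-made invariants nor conservatism. Speed limits can force conservatism, because they bring in arc length.

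Our algorithm uses repeated quantifier elimination and searches for thresholds. We have neither implemented it nor bounded its cost. Its constants depend on the plan, so we do not obtain one formula for a symbolic tolerance, as [1] does for its conservative monitor. Whether such a formula exists remains open, as does the effect of adversarial disturbances and control delays.
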